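# Tracking Demand Drift at a Typical Cost: A Three-Fifths Law for Nonstationary Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

When a revenue curve drifts by a total amount $V$ over $T$ periods, the optimal dynamic regret is known to be of order $T^{2/3}V^{1/3}$, even for curves in a ball of the squared-exponential RKHS. We show that this rate describes only exceptional sellers. Fix any sequence of such curves for one product, chosen without reference to the seller's marginal cost, whose peaks stay bounded away from zero. A policy that does not know $V$ has regret $\tilde O(\sqrt T+T^{3/5}V^{2/5})$ on average over the cost. Neither concavity in price nor smoothness in time is assumed.

For analytic curves we determine how the two rates connect. If a small fraction $\delta$ of costs may be excluded, the minimax regret is, up to logarithms,
$$\sqrt T+\min\{T^{2/3}V^{1/3},\ \delta^{-1/5}T^{3/5}V^{2/5}\}.$$
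For $\beta$-Hölder curves with $\beta\ge2$, the cost-averaged minimax regret is $\sqrt T+T(V/T)^{(2\beta-2)/(5\beta-4)}$ up to logarithms, and one policy attains it without knowing $\beta$. The exponents are the same for any fixed number of products if demand has a Lipschitz inverse. The lower bounds use Gaussian noise, a large enough norm bound and a small enough nondegeneracy constant.

## Table of Contents

1. Introduction
2. Related work
3. Model
4. Algorithm: a list price, random audits and a meter
5. Theory I: a regret bound for each cost
6. Theory II: dynamic regret at a typical cost
7. Theory III: matching lower bounds
8. Extensions: long horizons and curvature
9. Discussion and limitations

## 1 Introduction

A seller facing drifting demand must keep experimenting, because what she has learned goes out of date. The standard account of this problem, developed for Gaussian-process pricing in [LD26], weighs two losses. With $W$ periods of data, noise costs about $W^{-1/2}$ per period. If the curve moves by $v=V/T$ per period, staleness costs about $vW$. The best compromise gives regret $T^{2/3}V^{1/3}$. Minimax lower bounds confirm this rate, and it is usually read as the unavoidable price of drift in the absence of further structure.

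An economist might doubt the staleness term. By the envelope theorem, an optimal price that is slightly out of date loses only a second-order amount. The loss is first order when two distant prices are almost tied, and the lower bounds are built from such ties. But whether two prices are tied depends on the seller's marginal cost. A market cannot present a tie to sellers of every cost at once.

This suggests replacing $vW$ by $(vW)^2$ for most costs. The useful memory would then grow from $(T/V)^{2/3}$ to $(T/V)^{4/5}$ periods, and regret would fall to $T^{3/5}V^{2/5}$. That calculation is only a heuristic. Curves can have many peaks, each seller can pass through many ties, and drift can arrive in bursts of unknown size.

We prove that its conclusion is nevertheless correct. The curves are fixed independently of the cost, and the market is nondegenerate: with one product, some price earns nonnegligible revenue; with several, demand has a Lipschitz inverse. The table gives the resulting minimax rates, up to logarithms and an additive $\sqrt T$. The lower bounds assume Gaussian noise and sufficiently large classes (Theorem 7.1).

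| Curves | Criterion | Minimax regret |
|---|---|---|
| Squared-exponential ball (one product), or analytic | average over costs | $T^{3/5}V^{2/5}$ |
| Analytic | all but a small fraction $\delta$ of costs | $\min\{T^{2/3}V^{1/3},\delta^{-1/5}T^{3/5}V^{2/5}\}$ |
| $\beta$-Hölder, $\beta\ge2$ | average over costs | $T(V/T)^{(2\beta-2)/(5\beta-4)}$ |

For $V\ge1$, the second row says that the two-thirds rate can be forced on a fraction of about $(V/T)^{1/3}$ of costs, and on no more. The third row shows that smoothness beyond two derivatives makes tracking cheaper, although it does not improve the stationary rate $\sqrt T$.

The policy keeps one list price and challenges it with experiments of random precision, launched at random times. Its regret is governed by how often the profit gaps change by a constant *factor*. The central step of the paper shows that, at most costs, this happens far less often than the variation budget would suggest.

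## 2 Related work

The two-thirds rate goes back to Besbes, Gur and Zeevi, for finitely many arms [BGZ14] and for strongly convex losses with noisy function values [BGZ15]. For the squared-exponential kernel it is attained by Hong, Li and Tewari [HLT23] and shown to be optimal by Iwazaki and Takeno [IT24]. For Matérn smoothness $\nu$ in dimension $d$, the worst-case exponent of $V$ is $\nu/(3\nu+d)$ [IT24]. Our starting point [LD26] states the two-thirds rate for sliding-window GP-UCB with a proof sketch. Published analyses of that rule give $T^{3/4}V^{1/4}$ [ZS21], and we rely on neither bound.

Other work changes the assumptions on the environment. Keskin and Zeevi [KZ17] treat linear demand under a quadratic-variation budget. Jia et al. [JXKF23] obtain $T^{3/5}$ for two arms whose means are twice differentiable in time, and [ARG26] studies temporal smoothness on a continuum. For strongly convex losses, Liu et al. [LBZRA25] obtain the two-thirds rate in terms of variation and of path length. The exponents $(3/5,2/5)$ appear there in a path-length lower bound. We keep the usual sup-norm budget and impose no shape on the curves.

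Our policy uses several known devices:

- Randomly scheduled re-exploration is due to [AGO19, CLLW19] and was developed in [WL21, SK22, NGV25]. The last two also measure change through gaps.
- Counting near-optimal cells is the zooming idea of [KSU08].
- Barycentric spanners come from [AK08].
- Randomizing trials in order to estimate a time-averaged curve is used in [IT24].

Averaging over the cost is a form of smoothed analysis [ST04], with one perturbation drawn once for the whole horizon. The stabilizing effect of a random linear term underlies follow-the-perturbed-leader [KV05], and our coordinatewise monotonicity argument is close to its nonconvex analysis [AGH19, SN20]. Our covering argument uses Minty's change of variables, as in [MPW12]. The lower bound adapts the uninformative-price argument of [BR12] so that it works for a whole interval of costs at once.

## 3 Model

A seller offers $d$ products over $T\ge2$ periods. She posts prices $p_t\in\mathcal X=[p_\ell,p_h]^d$ and knows her marginal cost $c\in\mathcal C=[0,c_h]^d$, where $0<c_h<p_\ell<p_h$. Expected demand is $D_t(p)\in[0,\infty)^d$, and the expected revenue of product $k$ is $f_{t,k}(p)=p_kD_{t,k}(p)$. Expected profit and the profit gap are
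$$F_t^c(p)=\langle p-c,D_t(p)\rangle=\sum_k\Big(1-\frac{c_k}{p_k}\Big)f_{t,k}(p),\qquad g_t^c(p)=\max_{\mathcal X}F_t^c-F_t^c(p).$$
The revenue problem of [LD26] is the case $d=1$, $c=0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum over prices and products.

**(H1) Smoothness $\beta\in[2,\infty]$.** For finite $\beta$, each $f_{t,k}$ has $\beta$-Hölder norm at most $B$. This norm controls the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. The case $\beta=\infty$ means analytic: each $f_{t,k}$ extends holomorphically, with modulus at most $B$, to the union of the polydiscs of a fixed radius $r_0\le p_\ell/2$ centred in $\mathcal X$.

Functions in the unit ball of the RKHS of $e^{-|p-p'|^2/2\ell^2}$ have entire extensions bounded by $e^{|\mathrm{Im}\,z|^2/\ell^2}$ [SHS06]. So squared-exponential balls are covered by $\beta=\infty$.

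**(H2) Noise.** The seller observes $f_t(p_t)+\zeta_t$. Given the past and her period-$t$ randomization, $\zeta_t$ is centred and $\sigma$-sub-Gaussian.

**(H3) Drift.** The sequence $(f_t)$ is fixed in advance and does not depend on $c$. With $\Delta_t=\|f_{t+1}-f_t\|_\infty$, it satisfies $V_T=\sum_{t<T}\Delta_t\le V\le T$.

**(H4) Nondegeneracy.** For some $\mu>0$, one of the following holds for all $t$:

- (a) $d=1$ and $\max_pf_t(p)\ge\mu$;
- (b) $|D_t(p)-D_t(p')|\ge\mu|p-p'|$ for all $p,p'$.

The dynamic regret at cost $c$ is
$$\mathrm{Reg}_T(c)=\mathbb E\sum_{t=1}^Tg_t^c(p_t),$$
where the expectation is over the noise and the policy. We write $\mathbf E_c$ and $\mathbf P_c$ for the uniform law on $\mathcal C$. Besides the average $\mathbf E_c\mathrm{Reg}_T(c)$, we study the quantile
$$\mathrm{Reg}_T^{(\delta)}=\inf\{r:\mathbf P_c(\mathrm{Reg}_T(c)>r)\le\delta\}.$$

Constants $C,\kappa>0$ may depend on the fixed model parameters, but not on $T$, $V$, $\delta$, $c$ or the sequence. The symbols $\tilde O$ and $\lesssim$ also hide powers of $\log T$. Finally, put
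$$v=\frac VT,\qquad \rho=\frac{\beta}{\beta-1},\qquad \gamma=\frac{2}{4+\rho}=\frac{2\beta-2}{5\beta-4},$$
with $\rho=1$ and $\gamma=2/5$ when $\beta=\infty$.

## 4 Algorithm: a list price, random audits and a meter

We fix the cost and drop it from the notation. Let
$$J=\lceil\log_2T\rceil,\qquad \epsilon_j=2^{-j},\qquad L=\lceil400\ln T\rceil.$$

**Normalization and two tunings.** Divide profit by a known constant, so that $F_t$ takes values in $[0,1]$, is 1-Lipschitz, and is observed as $y_t=F_t(p_t)$ plus 1-sub-Gaussian noise. Let $G$ be a finite $\epsilon_J$-net of $\mathcal X$. The policy uses partitions $\mathcal Q_1,\dots,\mathcal Q_J$ of $\mathcal X$ into cubes, and a polynomial space $\Pi$ of dimension $m\ge2$, such that:

**(A)** On each cell of $\mathcal Q_i$, each $F_t$ is uniformly within $\epsilon_i/(m+1)$ of a member of $\Pi$.

We use two choices.

- *Local tuning.* The partition $\mathcal Q_i$ has $\lceil\epsilon_i^{-1/2}\rceil^d$ equal cubes, and $\Pi$ consists of the affine functions. Taylor's theorem gives (A) if the normalizing constant is large enough. This needs a bound on the 2-Hölder norm, but neither $\beta$ nor a kernel.
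- *Analytic tuning* ($\beta=\infty$). All $\mathcal Q_i$ equal one fixed partition into cubes of side at most $r_0/2$. The space $\Pi$ consists of the polynomials of degree below $n$ in each variable. Cauchy's estimates give an error of $C4^{-n}$, so (A) holds with $n=O(\log T)$ and $m=n^d$.

**Tests.** The policy maintains a list price $u\in G$, initially arbitrary. Its value at the start of period $t$ is $u_t$. A *test of $Z\subseteq G$ at precision $i$* uses $n=Lm^2|Z|\epsilon_i^{-2}$ periods. In each, a fair coin selects either a control, which posts $u$, or a trial, which posts a uniform point of $Z$. The test returns
$$\hat F(z)=\frac{2|Z|}{n}\sum_{t:\ \text{trial at }z}y_t,\qquad z\in Z.$$
Each period also records a loss estimate: $\xi_t=y_t$ for a control and $\xi_t=-y_t$ for a trial.

**Audits.** An *audit of level $j$* uses no earlier data. It starts from $A_0=G$ and does the following for $i=1,\dots,j$.

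1. For each $Q\in\mathcal Q_i$ meeting $A_{i-1}$, choose a set $Z_Q\subseteq A_{i-1}\cap Q$ of at most $m$ points and weights $w(p,z)\in[-1,1]$ such that
$$P(p)=\sum_{z\in Z_Q}w(p,z)P(z)\qquad(P\in\Pi,\ p\in A_{i-1}\cap Q).$$
To obtain them, take a basis of maximal absolute determinant among the evaluation functionals at these points and apply Cramer's rule.
2. Test $\bigcup_QZ_Q$ at precision $i$. Set $\hat F(p)=\sum_{z\in Z_Q}w(p,z)\hat F(z)$ for $p\in A_{i-1}\cap Q$.
3. Let $A_i=\{p\in A_{i-1}:\hat F(p)\ge\max_{A_{i-1}}\hat F-7\epsilon_i\}$.

The audit then picks $x\in A_j$ and tests $\{x,u\}$ at precision $j$. It *wins* if $\hat F(x)-\hat F(u)\ge32\epsilon_j$.

After the audit has used $n$ periods, its *tab* is
$$\tau=1+\epsilon_jn+\max_{0\le n'\le n}\Sigma_{n'},$$
where $\Sigma_{n'}$ is the sum of its first $n'$ loss estimates.

**Scheduling and the meter.** There are $J$ lanes, and lane $j$ owns the periods $t\equiv j\pmod J$. Each lane holds at most one audit, of its own level. A *run* with parameters $(R,b)$ starts with all lanes idle and proceeds as follows in each period.

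1. Each idle lane $j$ launches an audit with probability $\epsilon_j/b$.
2. If the lane owning the period has an audit, that audit uses the period. Otherwise $u$ is posted.
3. If that audit has now won, $x$ replaces $u$ and all audits end. If it has finished without winning, it ends. If it is unfinished and its tab is at least $b$, it is cancelled.

An audit's *charge* is $\min\{\tau,b\}$. The run's *meter* is the sum of the charges of all audits launched in it, plus $b$ for each replacement. When the meter is at least $R$ at the end of a period, the run ends and all audits are cancelled.

**Self-tuning.** The policy goes through epochs $R=1,2,4,\dots$ until period $T$. Epoch $R$ consists of the runs $(R,b)$ for $b=1,2,4,\dots,R$, in that order. The policy never uses $V$ or $\mu$.

## 5 Theory I: a regret bound for each cost

**Intuition: only relative changes matter.** If a price has gap $0.1$, a change of $0.01$ in that gap affects no decision, however fine the target precision. We therefore measure change multiplicatively.

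Call an interval of periods $I\subseteq\{1,\dots,T\}$ *$j$-stable* if
$$g_t(p)\le2g_s(p)+\epsilon_j\qquad\text{for all }s,t\in I,\ p\in\mathcal X.$$
Let $S_j$ be the least number of $j$-stable intervals that partition the horizon. Let
$$K_{t,j}=\max_{1\le i\le j}\#\{Q\in\mathcal Q_i:Q\text{ meets }\{g_t\le58\epsilon_i\}\},\qquad K_j=\sum_{t=1}^TK_{t,j}.$$
Both $S_j$ and $K_j$ are nondecreasing in $j$, and $S_j\le T\le K_j$.

**Proposition 5.1 (Regret at a given cost).** *For any fixed sequence satisfying the normalization and (A), and for every $1\le j\le J$,*
$$\mathrm{Reg}_T\le Cm^3\log^8T\,\Big(\epsilon_jT+\sqrt{S_jK_j}\Big).$$

The proof occupies the rest of this section.

**Size of the meter.** Let $M_{R,b}$ be the final meter of run $(R,b)$, or zero if that run never starts. Let $M$ be the sum over all runs. A meter rises by at most $J+2b$ per period, so $M_{R,b}\le(J+3)R$. For the same reason, the run $(R,1)$ cannot reach its limit if $R>(J+2)T$. Hence there are $O(J)$ possible epochs, and epoch $R$ contributes at most $CJ^2R$ to $M$.

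**A good event.** A bar denotes the average over the periods of a test. Let $\mathcal E$ be the event that:

- (E1) $|y_t|\le L$ for all $t$;
- (E2) every completed test at precision $i$ has $|\hat F(z)-\bar F(z)|\le\epsilon_i/m$ for all $z\in Z$;
- (E3) in every audit, each $\Sigma_n$ exceeds the sum of the conditional means of its terms by at most $\sqrt{Ln}$.

For (E2), condition on the start of a test. Put $\nu=1/(2|Z|)$ and $Y_t=y_t\mathbf 1\{\text{trial at }z\}$. For $|\theta|\le1/2$,
$$\mathbb E[e^{\theta Y_t}\mid\text{past}]\le1+\nu\big(e^{\theta F_t(z)+\theta^2/2}-1\big)\le e^{\nu\theta F_t(z)+3\nu\theta^2}.$$
Stop the resulting supermartingale if the test is interrupted, and take $\theta=\pm\epsilon_i/(6m)$. The failure probability at $z$ is then at most $2e^{-L/24}$. There are at most $T$ starting periods, and a test that can be completed has $|Z|\le T$.

For (E3), the centred $\xi_t$ are conditionally $\sqrt2$-sub-Gaussian. Each of at most $T^2$ partial sums therefore fails with probability at most $e^{-L/4}$. Adding the tail bound for (E1) gives $\mathbb P(\mathcal E^c)\le T^{-10}$.

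All random sums below have $L^2$ norm $O(T^3)$. So $\mathcal E^c$ contributes $O(1)$ to their expectations.

**Regular periods.** Put $H=2J^2Lm^3$. Let $W_{t,j}$ be the interval of $HK_{t,j}\epsilon_j^{-2}$ periods starting at $t$. Call $t$ *$j$-regular* if $W_{t,j}$ lies within the horizon and is $j$-stable.

**Lemma 5.2 (Audits on stable intervals).** *On $\mathcal E$, the following hold for every audit of level $j$.*

*(a) If its first $i\le j$ tests are completed inside a $j$-stable interval $I$, then $g_s\le29\epsilon_i$ on $A_i$ for all $s\in I$.*

*(b) If it is launched at a $j$-regular period $t$, it ends within $W_{t,j}$, and its tab never exceeds $32HK_{t,j}/\epsilon_j$. If also $g_t(u_t)>128\epsilon_j$, it wins unless it is interrupted.*

*Proof.* (a) Some $x^*\in G$ has gap at most $\epsilon_J$ in one period of $I$, and hence gap at most $3\epsilon_j$ throughout $I$. Suppose inductively that $x^*\in A_{i-1}$. By (A) and (E2), $|\hat F-\bar F|\le2\epsilon_i$ on $A_{i-1}$. So every $p\in A_{i-1}$ satisfies
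$$\hat F(p)-\hat F(x^*)\le4\epsilon_i+\bar g(x^*)-\bar g(p)\le7\epsilon_i-\bar g(p).$$
Thus $x^*\in A_i$, and every $p\in A_i$ has $\bar g(p)\le14\epsilon_i$. The gap of such a $p$ is at most $14\epsilon_i$ in some period of $I$, and so at most $29\epsilon_i$ in all of them.

(b) Suppose the tests before the $i$-th lie in $W_{t,j}$, where $i\le j$. By (a), the gaps on $A_{i-1}$ are at most $58\epsilon_i$ throughout $W_{t,j}$; for $i=1$ this is trivial. The $i$-th test therefore has $|Z|\le mK_{t,j}$. The final test has $|Z|\le2\le mK_{t,j}$.

Each test thus uses at most $Lm^3K_{t,j}\epsilon_j^{-2}$ periods. There are at most $2J$ tests, and the lane owns one period in $J$. By induction, all tests lie in $W_{t,j}$.

The conditional mean of $\xi_s$ is $\frac1{2|Z|}\sum_{z\in Z}(F_s(u)-F_s(z))$. In a test at precision $i$ this is at most $29\epsilon_i$. The partial sums of these means are therefore at most $29HK_{t,j}/\epsilon_j$. Each of $1$, $\epsilon_jn$ and $\sqrt{Ln}$ is at most $HK_{t,j}/\epsilon_j$, so (E3) gives the bound on the tab.

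If $g_t(u_t)>128\epsilon_j$, stability gives $g_s(u_t)>63\epsilon_j$ on $W_{t,j}$, while $g_s(x)\le29\epsilon_j$. The list price cannot change during an audit. So (E2) gives $\hat F(x)-\hat F(u)\ge32\epsilon_j$. ∎

**Lemma 5.3 (Irregular periods).** *Let $U=\sum_{i=1}^J\epsilon_i\,\#\{t:t\text{ is not }i\text{-regular}\}$. For every $j$,*
$$U\le\epsilon_jT+J\sqrt{2HS_jK_j}.$$

*Proof.* The levels $i>j$ contribute at most $\epsilon_jT$. For $i\le j$, partition the horizon into $S_i$ intervals that are $i$-stable. Let $n_I$ count the irregular periods in the interval $I$.

An irregular $t\in I$ has $HK_{t,i}\epsilon_i^{-2}>\max I-t+1$. The right sides are distinct positive integers, so $n_I^2/2\le H\epsilon_i^{-2}\sum_{t\in I}K_{t,i}$. Cauchy–Schwarz gives $\epsilon_i\sum_In_I\le\sqrt{2HS_iK_i}$. ∎

**Lemma 5.4 (The meter bounds the regret).** $\mathrm{Reg}_T\le C(1+U+\log T\cdot\mathbb EM)$.

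*Proof.* Write $g_t(p_t)=g_t(u_t)+F_t(u_t)-F_t(p_t)$.

Consider an audit of level $j$ that uses $n$ periods. If $n\ge1$, its tab before the last of them is at most $b$, and hence at most its charge. Consequently
$$\epsilon_j(n+1)\le\text{charge},\qquad \Sigma_n\le(1+L)\cdot\text{charge}\ \text{ on }\mathcal E. \tag{1}$$
Both bounds also hold for $n=0$.

*Cost of experiments.* In a period used by an audit, $\xi_t$ and $F_t(u_t)-F_t(p_t)$ have the same conditional mean. In other periods $p_t=u_t$. So (1) gives
$$\mathbb E\sum_t\big(F_t(u_t)-F_t(p_t)\big)\le(1+L)\,\mathbb EM+C.$$

*Cost of the list price.* We have
$$\sum_tg_t(u_t)\le128+256\sum_{j=1}^J\epsilon_j\,\#\{t:g_t(u_t)>128\epsilon_j\}.$$
In the last sum, irregular periods contribute at most $U$. An audit that uses $n$ periods occupies its lane for at most $J(n+1)$ periods. By (1), the periods that begin with lane $j$ occupied contribute at most $JM$ over all $j$.

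Call the remaining periods *opportunities* for lane $j$. Whether $t$ is an opportunity is determined by the past. Their expected contribution is therefore the expected sum of $b$ over the audits launched at opportunities.

On $\mathcal E$, Lemma 5.2(b) shows that each such audit ends in one of three ways:

- The list price is replaced, which puts $b$ on the meter.
- Its tab reaches $b$, so its charge is $b$.
- Its run ends, with a meter of at least $R\ge b$.

Audits in one lane do not overlap, so each replacement and each end of a run is counted at most once per lane. The sum of $b$ is thus at most $2M$ per lane. Adding the three kinds of period proves the lemma. ∎

**Lemma 5.5 (The meter of one run).** *For all $R$, $b$ and $j$,*
$$\mathbb EM_{R,b}\le C\big(U+J\epsilon_jT+JHK_j/b+JbS_j\big).$$

*Proof.* *Charges.* In each period, lane $i$ launches with probability at most $\epsilon_i/b$, and no charge exceeds $b$. So audits of level above $j$ contribute at most $\epsilon_jT$ in expectation. Audits launched at irregular periods contribute at most $U$. By Lemma 5.2(b), the others contribute at most
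$$\sum_{i\le j}\sum_t\frac{\epsilon_i}{b}\cdot\frac{32HK_{t,i}}{\epsilon_i}+C\le\frac{32JHK_j}{b}+C.$$

*Replacements.* Let $N'$ count the audits of level above $j$ in the run, so $\mathbb EN'\le\epsilon_jT/b$. Partition the horizon into $S_j$ intervals that are $j$-stable. A replacement ends all audits, so winning audits do not overlap in time. Call a winner *ordinary* if its level is at most $j$ and it lies within one interval. At most $N'+S_j$ winners are not ordinary.

Work on $\mathcal E$. Suppose two consecutive winners are ordinary, lie in the same interval $I$, and have levels $i$ and then $i'$. Since $I$ is $i$-stable, the first installs a list price with gap at most $29\epsilon_i$ throughout $I$. By (E2), the second can win only if this price has average gap at least $30\epsilon_{i'}$ during its final test. Hence $i'>i$.

A maximal chain of consecutive ordinary winners in one interval thus has length at most $J$. Each chain is either the first in its interval or directly follows a winner of level above $j$. So there are at most $(J+1)(N'+S_j)$ replacements, each adding $b$ to the meter. ∎

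*Proof of Proposition 5.1.* Let $b^*$ be the largest power of two not exceeding $\sqrt{K_j/S_j}$, and put $X=\epsilon_jT+\sqrt{S_jK_j}$. Lemmas 5.3 and 5.5 give $\mathbb EM_{R,b^*}\le CJHX$ for all $R\ge b^*$.

The epochs $R\le b^*$ contribute at most $CJ^2b^*\le CJ^2X$ to $M$. An epoch $R\ge2b^*$ starts only if $M_{R/2,b^*}\ge R/2$, so it contributes at most $CJ^2M_{R/2,b^*}$. Summing over $O(J)$ epochs gives $\mathbb EM\le CJ^4HX$. Lemmas 5.3 and 5.4 complete the proof. ∎

## 6 Theory II: dynamic regret at a typical cost

**Intuition: ties cannot be widespread.** With one product, the optimal price rises with the cost. If the near-optimal prices at some cost are far apart, the optimum must cross that distance as the cost rises slightly. The price range is bounded, so this can happen at few costs. At the others, the $\epsilon$-optimal prices lie within about $\sqrt\epsilon$ of each other. A smooth curve must then be tilted by about $\sqrt\epsilon$, rather than $\epsilon$, before its gaps change by a constant factor.

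**Theorem 6.1 (Average over costs).** *Assume (H1)–(H4) with any $\beta\in[2,\infty]$. With the local tuning,*
$$\mathbf E_c\mathrm{Reg}_T(c)=\tilde O\big(\sqrt T+T^{1-\gamma}V^{\gamma}\big).$$
*For $\beta=\infty$, the analytic tuning satisfies the same bound, namely $\tilde O(\sqrt T+T^{3/5}V^{2/5})$.*

**Theorem 6.2 (All but a fraction of costs).** *Assume (H1)–(H4) with $\beta=\infty$. With the analytic tuning, simultaneously for all $\delta\in(0,1)$,*
$$\mathrm{Reg}_T^{(\delta)}=\tilde O\Big(\sqrt T+\min\big\{T^{2/3}V^{1/3},\ \delta^{-1/5}T^{3/5}V^{2/5}\big\}\Big).$$
*The bound $\tilde O(\sqrt T+T^{2/3}V^{1/3})$ holds at every cost.*

The proofs use three lemmas.

**Lemma 6.3 (Approximate comparative statics).** *There are a constant $\Gamma$ and continuous maps $q_t:\mathcal X\to\mathbb R^d$, with $|q_t|\le\Gamma$ and $|p-p'|\le\Gamma|q_t(p)-q_t(p')|$, such that for all prices and costs,*
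$$\langle c-c',q_t(p)-q_t(p')\rangle\le\Gamma\big(g_t^c(p)+g_t^{c'}(p')\big). \tag{2}$$

*Proof.* Normalization affects only $\Gamma$, so use the original units and drop $t$. Write $g=g^c(p)$ and $g'=g^{c'}(p')$.

Under (H4b), take $q=D$. Then
$$g+g'\ge F^c(p')-F^c(p)+F^{c'}(p)-F^{c'}(p')=\langle c-c',D(p)-D(p')\rangle.$$

Under (H4a), take $q(p)=-p$. The optimal profits $\Phi,\Phi'$ at costs $c,c'$ lie in $[\Phi_0,B]$, where $\Phi_0=\mu(1-c_h/p_\ell)$. Direct expansion gives
$$D(p)D(p')(c-c')(p'-p)=F^c(p')F^{c'}(p)-F^c(p)F^{c'}(p').$$
The right side is at most $\Phi\Phi'-(\Phi-g)(\Phi'-g')\le B(g+g')$. If $g+g'\le\Phi_0/2$, then $D(p)$ and $D(p')$ are at least $\Phi_0/(2p_h)$, and (2) follows. Otherwise $(c-c')(p'-p)\le p_h^2\le2p_h^2(g+g')/\Phi_0$. ∎

**Lemma 6.4 (Near-optimal prices at a typical cost).** *Let $\mathcal N_t^c(\epsilon)=\{p:g_t^c(p)\le\epsilon\}$.*

*(a) For all $\epsilon,x>0$, we have $\mathbf P_c(\operatorname{diam}\mathcal N_t^c(\epsilon)>x)\le C\epsilon/x^2$.*

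*(b) With the local tuning, $\mathbf E_cK_{t,j}\le CJ$.*

*Proof.* Drop $t$.

(a) If the diameter exceeds $x$, then some coordinate $q_k$ varies by more than $x'=x/(\Gamma\sqrt d)$ on $\mathcal N^c(\epsilon)$. Fix $k$ and the other coordinates of the cost. Let $\overline q(a)$ and $\underline q(a)$ be the maximum and minimum of $q_k$ on $\mathcal N^c(\epsilon)$ when $c_k=a$. Put
$$\mathcal B=\{a:\overline q(a)-\underline q(a)>x'\},\qquad r=4\Gamma\epsilon/x'.$$
If $a\in\mathcal B$ and $a'\ge a+r$, then (2) gives
$$\overline q(a')\le\underline q(a)+x'/2<\overline q(a)-x'/2.$$
We may assume $x'\le2\Gamma$, since otherwise $\mathcal B$ is empty. An $r$-separated subset of $\mathcal B$ then has at most $1+4\Gamma/x'\le6\Gamma/x'$ points. So $\mathcal B$ has measure at most $48\Gamma^2\epsilon/x'^2$. Integrate over the other coordinates and sum over $k$.

(b) Fix $i\le j$ and put $r=\sqrt{\epsilon_i}$. Tile $\mathbb R^d$ by cubes of side $r$. Group the pairs $(c,p)$ with $p\in\mathcal N^c(58\epsilon_i)$ according to the cube containing $c-q(p)$. There are at most $Cr^{-d}$ groups.

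For two pairs in one group, set $a=c-c'$ and $a'=q(p)-q(p')$. By (2),
$$|a|^2+|a'|^2=|a-a'|^2+2\langle a,a'\rangle\le Cr^2.$$
So the costs in a group have probability at most $Cr^d$, and its prices meet at most $C$ cells of $\mathcal Q_i$. The expected number of cells meeting $\mathcal N^c(58\epsilon_i)$ is therefore at most $C$. Sum over $i\le j$. ∎

For a fixed $j$, define the *fragility* of period $t$ by
$$\omega_t(c)=\sup_{p,p'}\frac{|p-p'|}{g_t^c(p)+g_t^c(p')+\epsilon_j}\ \le\ \frac{\operatorname{diam}\mathcal X}{\epsilon_j}.$$

**Lemma 6.5 (Drift weighted by fragility).** *For every $j$,*
$$S_j\le1+C\log^2T\sum_{t<T}\Delta_t\,\omega_t(c)^\rho\quad\text{at every cost},\qquad \mathbf E_c\,\omega_t^2\le\frac{C\log T}{\epsilon_j}.$$
*The first bound does not use (H4).*

*Proof.* *The moment bound.* Given $p,p'$, take the largest $i\in\{0,\dots,j\}$ such that both lie in $\mathcal N_t^c(\epsilon_i)$. The denominator in $\omega_t$ is then at least $\epsilon_i/2$. Hence
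$$\omega_t\le2\sum_{i=0}^j\epsilon_i^{-1}\operatorname{diam}\mathcal N_t^c(\epsilon_i).$$
Integrating Lemma 6.4(a) up to $\operatorname{diam}\mathcal X$ gives $\mathbf E_c(\operatorname{diam}\mathcal N_t^c(\epsilon_i))^2\le C\epsilon_i\log T$. Minkowski's inequality gives the claim.

*From height to slope.* Let $e=F_t-F_s$. Its Lipschitz constant satisfies
$$\operatorname{Lip}(e)\le\begin{cases}C\|e\|_\infty^{1/\rho},&\beta<\infty,\\[2pt] C\log^2T\,\|e\|_\infty+\epsilon_J/(12\operatorname{diam}\mathcal X),&\beta=\infty.\end{cases}\tag{3}$$
To see this, take an axis-parallel segment in $\mathcal X$ of length $h\le h_0=(p_h-p_\ell)/2$ with endpoint $p$. Let $P$ be the Taylor polynomial of $e$ at $p$ along the segment. Markov's inequality states that a polynomial of degree $n$ satisfies $|P'|\le(2n^2/h)\max|P|$ there.

- For finite $\beta$, it gives $|\partial_ke(p)|\le C(\|e\|_\infty+h^\beta)/h$. Take $h=h_0\|e\|_\infty^{1/\beta}$.
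- For $\beta=\infty$, take $h=\min\{h_0,r_0/2\}$. Cauchy's estimates give $|\partial_ke(p)|\le Cn^2(\|e\|_\infty+2^{-n})$. Take $n$ to be a large multiple of $\log T$.

*Counting intervals.* Partition the horizon greedily, from the left, into maximal $j$-stable intervals. Let $I$ be one of them other than the last. By stability, the values $\omega_r$ for $r\in I$ differ by a factor of at most 3.

By maximality, there are distinct $s,t\in I\cup\{\max I+1\}$ and a price $p$ with
$$g_t(p)>2g_s(p)+\epsilon_j. \tag{4}$$
Let $\lambda=\operatorname{Lip}(F_t-F_s)$, and let $p^*$ maximize $F_t$. Then
$$g_t(p)\le g_s(p)-g_s(p^*)+\lambda|p-p^*|.$$
If $\lambda\omega_s\le1/2$, the last term is at most $(g_s(p)+g_s(p^*)+\epsilon_j)/2$. If $\lambda\omega_t\le1/2$, it is at most $(g_t(p)+\epsilon_j)/2$. Either bound contradicts (4).

One of $s,t$ lies in $I$, so $\lambda\omega_r>1/6$ for every $r\in I$. Also $\|F_t-F_s\|_\infty\le C\sum_{r\in I}\Delta_r$. Apply (3), noting that its additive term contributes at most $1/12$ to $\lambda\omega_r$. We obtain
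$$1\le C\log^2T\,\Big(\sum_{r\in I}\Delta_r\Big)\min_{r\in I}\omega_r^\rho\le C\log^2T\sum_{r\in I}\Delta_r\omega_r^\rho.$$
Summing over the intervals proves the first bound. ∎

*Proof of Theorem 6.1.* The numbers $\Delta_t$ do not depend on $c$, and $\rho\le2$. So Lemma 6.5 gives $\mathbf E_cS_j\lesssim1+V\epsilon_j^{-\rho/2}$.

Also $\mathbf E_cK_j\lesssim T$. For the local tuning this is Lemma 6.4(b), and for the analytic tuning the number of cells is bounded. Proposition 5.1 and Cauchy–Schwarz give
$$\mathbf E_c\mathrm{Reg}_T(c)\lesssim\epsilon_jT+\sqrt{T\big(1+V\epsilon_j^{-\rho/2}\big)}.$$
Choose $\epsilon_j$ within a factor of two of $\max\{T^{-1/2},v^\gamma\}$. Since $1/\gamma=2+\rho/2$, the right side is $O(\epsilon_jT)$. ∎

*Proof of Theorem 6.2.* Here $\rho=1$ and $K_j\le CT$, so $\mathrm{Reg}_T(c)\lesssim\epsilon_jT+\sqrt{TS_j}$ at every cost.

The bound $\omega_t\le C/\epsilon_j$ gives $S_j\lesssim1+V/\epsilon_j$. Taking $\epsilon_j\asymp\max\{T^{-1/2},v^{1/3}\}$ proves the claim for every cost. It also proves the quantile bound when $\delta\le v^{1/3}$.

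For larger $\delta$, Minkowski's inequality bounds the $L^2(\mathbf P_c)$ norm of $\sum_t\Delta_t\omega_t$ by $\tilde O(V/\sqrt{\epsilon_j})$. By Chebyshev's inequality, $S_j\lesssim1+V/\sqrt{\delta\epsilon_j}$ outside a fraction $\delta$ of costs. Take $\epsilon_j\asymp\max\{T^{-1/2},(v^2/\delta)^{1/5}\}$. ∎

## 7 Theory III: matching lower bounds

**Intuition: one ripple confuses many sellers.** A hard instance must be hard at many costs, and different costs have different optimal prices. We add a sinusoidal ripple with a random phase. A seller who stays at one price learns the height of the ripple there, but not the sign of its slope. To learn the sign she must leave that price, which costs profit.

**Theorem 7.1.** *Let the noise be i.i.d. $N(0,\sigma^2I_d)$ with $\sigma>0$. There are constants $B_0,\mu_0,\kappa,\delta_0>0$ such that the following hold for all $B\ge B_0$, $\mu\le\mu_0$, $T\ge2$ and $V\in[0,T]$, and for every policy, even one that knows $V$ and $\beta$.*

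*(a) For each $\beta\in[2,\infty]$, some sequence satisfying (H1)–(H4) has*
$$\mathbf E_c\mathrm{Reg}_T(c)\ge\kappa\big(\sqrt T+T^{1-\gamma}V^\gamma\big).$$
*For $d=1$ and $\beta=\infty$, it can be taken in the ball of radius $B$ of any given squared-exponential RKHS, with constants depending on the length-scale.*

*(b) For $\beta=\infty$ and each $\delta\in(0,\delta_0]$, some sequence satisfying (H1)–(H4) has*
$$\mathrm{Reg}_T^{(\delta)}\ge\kappa\Big(\sqrt T+\min\big\{T^{2/3}V^{1/3},\ \delta^{-1/5}T^{3/5}V^{2/5}\big\}\Big).$$

*(c) For $d=1$, some sequence in the squared-exponential ball that satisfies (H3) and (H4) has regret at least $\kappa T^{2/3}V^{1/3}$ on a fraction at least $\kappa v^{1/3}$ of costs.*

**The hard curves.** We use the original units. Products $k\ge2$ have the known revenue $f_k\equiv1$, and the revenue of product 1 depends only on its own price. Profit is then separable, so it suffices to bound the regret on product 1. Write $p$ and $c$ for its price and cost, and let $\bar p=(p_\ell+p_h)/2$.

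Put $\bar\alpha=\ell^{-2}$ for the squared-exponential statement in (a), and $\bar\alpha=1/(2p_h^2)$ otherwise. Let $\eta\in(0,1)$ be a small constant with $\eta\bar\alpha\le\min\{1/2,c_h\}$. Define
$$f_\phi(p)=e^{-\alpha(p-\bar p)^2/2}\big(1+\Delta\sin(p/h+\phi)\big),\qquad \epsilon=\frac{\Delta^2}{\alpha h^2},$$
where
$$0<\alpha\le\bar\alpha,\qquad0<h\le1,\qquad0<\Delta\le\eta\alpha h^2. \tag{5}$$

These curves belong to the required classes:

- Their $\beta$-Hölder norms are bounded if $\Delta\le h^\beta$.
- Their analytic bounds are uniform if $h=1$.
- If $h=1$ and $\alpha=\ell^{-2}$, the modulus of the Fourier transform is bounded by a multiple of the sum of three translates of $e^{-\ell^2s^2/2}$. So $\int|\hat f_\phi(s)|^2e^{\ell^2s^2/2}ds$ is bounded, and this controls the squared RKHS norm.
- They are bounded away from zero, which gives (H4a). For $\bar\alpha=1/(2p_h^2)$ and small $\eta$, the derivative of $\log(f_\phi(p)/p)$ is at most $-1/(2p_h)$, which gives (H4b).

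**Lemma 7.2 (One block).** *For small enough $\eta$ there is $\kappa_0>0$ with the following property. Assume (5), $0\le c\le\eta\alpha$ and $n\le\eta\epsilon^{-2}$. Let $\mathcal R_\phi$ be the expected regret of any policy over $n$ periods of $f_\phi$. For $\phi$ uniform on $[0,2\pi)$,*
$$\mathbb E_\phi\min\{\mathcal R_\phi,n\epsilon\}\ge\kappa_0n\epsilon.$$

*Proof.* The constants in this proof do not depend on $\eta$. Log-profit is
$$\psi_\phi(p)=\log(1-c/p)-\tfrac\alpha2(p-\bar p)^2+\log\big(1+\Delta\sin(p/h+\phi)\big).$$
The first and third terms have first and second derivatives of size $O(\eta\alpha)$. For small $\eta$, therefore, $-2\alpha\le\psi_\phi''\le-\alpha/2$. Also, the sum of the first two terms has a stationary point $p^0$ within $O(\eta)$ of $\bar p$.

Put $x=p-p^0$, $a=\Delta/h$ and $\theta=p^0/h+\phi$. Then $\theta$ is uniform modulo $2\pi$, and $\epsilon=a^2/\alpha$. Pair each $\theta$ having $\cos\theta\ge1/2$ with $\pi-\theta$, and label the two curves $+$ and $-$. They satisfy
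$$|f_+-f_-|\le2\Delta|\sin(x/h)|\le2a|x|,\qquad a/3\le\pm\psi_\pm'(p^0)\le2a.$$
Their optimal prices $p^0+x_\pm$ are thus interior, with
$$a/(6\alpha)\le\pm x_\pm\le4a/\alpha\le4\eta.$$
Profit is bounded away from zero, so the gaps satisfy
$$g_\pm\ge\kappa\alpha(x-x_\pm)^2. \tag{6}$$

In particular, $x^2\le C(g_++\epsilon)/\alpha$. The chain rule bounds the divergence between the two laws of the history:
$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le\frac{2a^2}{\sigma^2}\sum_t\mathbb E_+x_t^2\le C\epsilon(\mathcal R_++n\epsilon).$$

Suppose $\mathcal R_+\le n\epsilon$. The divergence is then at most $2C\eta\le1/2$, so Pinsker's inequality bounds the total variation distance by $1/2$. By (6), posting $x\le0$ under $+$, or $x>0$ under $-$, loses at least $\kappa\epsilon/36$. Hence $\mathcal R_++\mathcal R_-\ge\kappa n\epsilon/72$.

Whether or not $\mathcal R_+\le n\epsilon$, the sum $\min\{\mathcal R_+,n\epsilon\}+\min\{\mathcal R_-,n\epsilon\}$ is therefore at least a constant times $n\epsilon$. The paired phases have probability $2/3$, which proves the lemma. ∎

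*Proof of Theorem 7.1.* Divide the horizon into blocks of length $n=\lfloor\eta\epsilon^{-2}\rfloor\ge1$, the last possibly shorter. Draw an independent phase for each block. The variation is zero if $n\ge T$, and it is always at most
$$2\Delta T/n\le4\Delta\epsilon^2T/\eta. \tag{7}$$

Fix the cost vector and the phases. For each block, take its expected regret given the preceding history, and truncate this at $\epsilon$ times the block length. Let $Y$ be the expected sum of these truncated quantities. Then $0\le Y\le\min\{\epsilon T,\mathrm{Reg}_T\}$.

The phase of a block is independent of the preceding history. By Lemma 7.2, the average of $Y$ over the phases is therefore at least $\kappa_0\epsilon T$ whenever $c\le\eta\alpha$. So $Y\ge\kappa_0\epsilon T/2$ with probability at least $\kappa_0/2$ over the phases. By Fubini's theorem, there is a constant $\kappa_1>0$ and one choice of phases, common to all costs, with
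$$\mathbf P_c\big(\mathrm{Reg}_T(c)\ge\kappa_1\epsilon T\big)\ge\kappa_1\alpha. \tag{8}$$
It remains to choose the parameters. Below, $\kappa_2$ is a sufficiently small constant.

(a) Take $\alpha=\bar\alpha$ and $\epsilon=\kappa_2\max\{T^{-1/2},v^\gamma\}$. For finite $\beta$, take $\Delta=\eta\bar\alpha h^\beta$, with $h$ determined by $\epsilon=\eta^2\bar\alpha h^{2\beta-2}$. For $\beta=\infty$, take $h=1$ and $\Delta=\sqrt{\bar\alpha\epsilon}$.

In both cases (5) holds and $\Delta\le C\epsilon^{\rho/2}$. If $T^{-1/2}\ge v^\gamma$, there is only one block. Otherwise (7) is at most $C\epsilon^{1/\gamma}T\le V$. Now apply (8).

(b) Put $\delta_0=\kappa_1\bar\alpha/2$. The $\sqrt T$ term follows from (8) with the parameters of (a). For the other term, assume $V>0$ and take
$$\alpha=\bar\alpha\max\{\delta/\delta_0,v^{1/3}\},\qquad\epsilon=\kappa_2(v^2/\alpha)^{1/5},\qquad h=1,\qquad\Delta=\sqrt{\alpha\epsilon}.$$
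Since $v^2\le(\alpha/\bar\alpha)^6$, we have $\epsilon\le\eta^2\alpha$, so (5) holds. The bound (7) equals $4\kappa_2^{5/2}V/\eta\le V$. The fraction in (8) is at least $2\delta$, and $\epsilon\asymp\min\{v^{1/3},(v^2/\delta)^{1/5}\}$. Use whichever of the two sequences gives the larger bound.

(c) Put $x=p-\bar p$ and use the two curves
$$f_\pm=x^2e^{-x^2/2\ell^2}(1\pm\epsilon x),\qquad\epsilon=\kappa_2v^{1/3}.$$
The same Fourier criterion bounds their RKHS norms, and their peaks are bounded away from zero. Under either sign, prices on the wrong side of $\bar p$ lose revenue at least $\kappa\epsilon$. For $c\le\eta\epsilon$ and small $\eta$, they lose profit at least $\kappa\epsilon/2$.

The divergence over a block is at most $Cn\epsilon^2\le C\eta$. So the conclusion of Lemma 7.2 holds for these costs, with a random sign in place of the phase. The argument for (8) gives regret at least $\kappa_1\epsilon T$ on a fraction at least $\kappa_1\epsilon$ of costs. The variation is at most $C\epsilon^3T\le V$. ∎

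## 8 Extensions: long horizons and curvature

**(i) Almost every cost.** Fix an infinite sequence of curves, independent of the cost, and assume (H1), (H2) and (H4). Restart the policy on blocks of lengths $2,4,8,\dots$.

Apply Theorem 6.1 to each block with its own variation; the bound is trivial if that variation exceeds the block length. By Markov's inequality, the regret on block $k$ exceeds $k^2$ times this bound for at most a fraction $k^{-2}$ of costs. The Borel–Cantelli lemma gives, for almost every $c$,
$$\mathrm{Reg}_T(c)=\tilde O\big(\sqrt T+T^{1-\gamma}V_{2T}^{\gamma}\big)\qquad\text{for all }T\ge2,$$
with a constant that may depend on $c$ and the sequence.

**(ii) Every cost with curvature.** Assume (H1)–(H3). Suppose that at a given cost, $g_t(p)\ge\alpha|p-p_t^*|^2$ for all $t$ and $p$, where $p_t^*$ is optimal and $\alpha>0$ is fixed. This holds if profit is uniformly strongly concave.

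Then $\operatorname{diam}\mathcal N_t(\epsilon)\le2\sqrt{\epsilon/\alpha}$. Hence $\omega_t\le C\epsilon_j^{-1/2}$ and, with the local tuning, $K_{t,j}\le C$. Proposition 5.1 and Lemma 6.5 give regret $\tilde O(\sqrt T+T^{1-\gamma}V^\gamma)$ at that cost, without averaging and without (H4). So the two-thirds rate known for strongly concave rewards [BGZ15, LBZRA25] improves as soon as $\beta>2$.

## 9 Discussion and limitations

**The market must not target the cost.** The improvement uses the independence in (H3). A rival who knows the seller's cost can keep her near a tie, as in Theorem 7.1(c). Rivals who infer the cost from posted prices are outside our model.

**Some nondegeneracy is needed.** Take two curves whose profits are, at every cost, strictly increasing and strictly decreasing in price. Multiply both by a small $\epsilon$. The argument for Theorem 7.1(c) then forces the two-thirds rate on a constant fraction of costs. Condition (H4) excludes such markets, in which no price earns appreciable revenue.

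**What is not sharp.** Theorem 7.1(b) concerns the analytic class. Within a fixed squared-exponential ball, we have matched the average and the two ends of the quantile bound, but not the intermediate quantiles. The logarithmic factors are large, and the constants may grow exponentially with $d$. We make no claim about computational efficiency and report no experiments.

**Conclusion: what drift costs.** In a nondegenerate market with analytic revenue curves, drift that does not target the seller's cost can force regret of order $T^{3/5}V^{2/5}$ at typical costs, and no more, up to logarithms and the stationary term. The familiar $T^{2/3}V^{1/3}$ is confined to a fraction of about $(V/T)^{1/3}$ of costs, and one policy attains both rates without knowing $V$. It remains open whether a windowed or discounted GP-UCB rule can attain the three-fifths rate, and how much of the gain survives when competitors react.

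## References

- [AGH19] N. Agarwal, A. Gonen, E. Hazan. Learning in non-convex games with an optimization oracle. COLT 2019.
- [AGO19] P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT 2019.
- [AK08] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.
- [ARG26] F. Akhtar, M. Roy, S. Gujar. Adaptive continuum-armed bandits under Hölder gap drift. arXiv:2612.11488.
- [BGZ14] O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS 2014.
- [BGZ15] O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. Oper. Res., 2015.
- [BR12] J. Broder, P. Rusmevichientong. Dynamic pricing under a general parametric choice model. Oper. Res., 2012.
- [CLLW19] Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal and parameter-free. COLT 2019.
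- [HLT23] K. Hong, Y. Li, A. Tewari. An optimization-based algorithm for non-stationary kernel bandits without prior knowledge. AISTATS 2023.
- [IT24] S. Iwazaki, S. Takeno. Near-optimal algorithm for non-stationary kernelized bandits. arXiv:2410.16052.
- [JXKF23] S. Jia, Q. Xie, N. Kallus, P. Frazier. Smooth non-stationary bandits. ICML 2023.
- [KSU08] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC 2008.
- [KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 2005.
- [KZ17] N. B. Keskin, A. Zeevi. Chasing demand: learning and earning in a changing environment. Math. Oper. Res., 2017.
- [LBZRA25] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980.
- [LD26] Liz Lemma, Future Detective. Tracking demand drift in dynamic pricing via sliding-window Gaussian-process UCB. January 2026.
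- [MPW12] R. McCann, B. Pass, M. Warren. Rectifiability of optimal transportation plans. Canad. J. Math., 2012.
- [NGV25] N. Nguyen, S. Gaucher, C. Vernade. Non-stationary Lipschitz bandits. NeurIPS 2025.
- [SHS06] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory, 2006.
- [SK22] J. Suk, S. Kpotufe. Tracking most significant arm switches in bandits. COLT 2022.
- [SN20] A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT 2020.
- [ST04] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.
- [WL21] C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT 2021.
- [ZS21] X. Zhou, N. Shroff. No-regret algorithms for time-varying Bayesian optimization. CISS 2021.
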